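\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\rec}{\hat{\mathcal{O}}}
\newcommand{\T}{^{\mathsf{T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lm}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Optimal Quantizer Scheduling and Control for LQG Systems\\
with Quantized Innovations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor in a networked control system may have to choose among quantizers
that differ in resolution, price and delay. Maity and Tsiotras solved this
problem for a finite-horizon, partially observed linear-quadratic-Gaussian
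(LQG) system. In their model, finitely many given quantizers act on the
innovation, each has a fixed delay over an error-free channel, and the
selector knows only its past choices and the packets already delivered. The
optimal controller is then certainty equivalent, and the optimal quantizer
at each time minimizes an index that can be computed offline. We give a
short, self-contained proof of this result under the same assumptions. The
main step is to freeze all innovations but one, which reduces adaptive
selection with out-of-order delivery to one fixed quantizer acting on one
Gaussian vector. A completion of squares then yields an exact formula for
the cost of any admissible strategies, from which both optimal policies
are read off.
\end{abstract}

\section{Introduction}

When a feedback loop is closed over a digital link, the controller acts on
a finite description of the measurements. A more accurate description
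improves the state estimate, but it may cost more and arrive later. The
quantizer and the controller must therefore be chosen together. Even for
LQG systems, the two choices need not separate \cite{fu}.

A known remedy is to remove the effect of past inputs before encoding.
In \cite{borkar}, the authors quantized the innovations of a fully observed
plant. Conditions under which encoder and controller design separate were
developed further in \cite{tatikonda,yuksel,rabi}. A second line of work
takes the sensing options as given and asks when to use each. Offline
scheduling of linear Gaussian measurements goes back to \cite{meier}, and
links priced according to their delay were treated in \cite{maitydelay}.
Priced quantizers were studied in \cite{mtfull} for a fully observed plant.

In \cite{mt}, Maity and Tsiotras allowed noisy measurements and
quantizer-dependent delays, so that packets can overtake one another. The
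horizon is finite, the innovation is quantized, and the selector may react
to delivered packets but not to raw measurements. Their main result has two
parts. The optimal input is $U_t=-L_t\bar X_t$, where $L_t$ is the Riccati
gain and $\bar X_t$ is an explicitly computed conditional mean. The optimal
quantizer at time $t$ corresponds to the smallest entry of an explicit
deterministic vector $c_t$.

The proof in \cite{mt}, the only one we know for this model, has four
stages after the Kalman filter. It finds $\bar X_t$ by conditioning through
an auxiliary information set of unquantized innovations. It derives the
controller by dynamic programming. It computes the error covariance by a
separate conditioning on the full measurement history. Finally, it converts
a mixed-integer nonlinear program into a linear one.

\paragraph{Contributions}
We prove both parts of the result of \cite{mt}, for the same class of
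adaptive strategies, from one observation (Lemma~\ref{L:freeze}). If every
innovation except the $k$-th is held fixed, then the quantizer chosen at
time $k$ is fixed, and the $k$-th innovation affects the controller only
through a single packet. This gives the estimator and its error covariance
together, with the covariance already affine in the selection
probabilities. Completing the square then expresses the cost as
\begin{equation}\label{E:intro}
J=\kappa_0+\sum_{t=0}^{T-1}\E\|U_t+L_t\bar X_t\|_{S_t}^2
+\sum_{t=0}^{T-1}\E[c_t\T\theta_t],
\end{equation}
where $\kappa_0$ is a constant, $S_t\succ0$, and the unit vector $\theta_t$
marks the selected quantizer. Each term can be minimized separately. No
auxiliary information set, Bellman recursion or integer program is needed.

The theorems are due to Maity and Tsiotras; our contribution is the proof.
Its tools are classical. The innovation representation comes from
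\cite{kalman,kailath}. The completion of squares is found in \cite{astrom}
and was applied to LQG control with priced communication in
\cite{soleymani}. Conditioning on all but one of several independent
variables is familiar, for instance, from the Efron--Stein inequality
\cite{efron}.

Section~\ref{S:prel} lists the facts from probability that we use, and
Section~\ref{S:prob} describes the model. Section~\ref{S:sol} contains the
proof, with the Kalman filter calculation placed in Appendix~\ref{A:kalman}.
Sections~\ref{S:special} and~\ref{S:example} give special cases and
examples, and Section~\ref{S:conc} concludes.

\section{Preliminaries}\label{S:prel}

We write $\|x\|_S^2=x\T Sx$, so that $\E\|Z\|_S^2=\tr(S\,\E[ZZ\T])$.
Functions are Borel measurable, and equalities of random vectors hold almost
surely. Square-integrable vectors $Z_1,Z_2$ are \emph{orthogonal} if
$\E[Z_1Z_2\T]=0$. Second moments add over pairwise orthogonal vectors.

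\medskip\noindent\textit{Fact 1.} For square-integrable $Z$, the conditional
mean $\E[Z\mid H]$ is the unique square-integrable function of $H$ whose
difference from $Z$ is orthogonal to all square-integrable functions of $H$.

\medskip\noindent\textit{Fact 2} (Fubini). If $Z$ and $H$ are independent
and $f(Z,H)$ is integrable, then $\E f(Z,H)$ is the average of $\E f(Z,h)$
over the law of $H$.

\medskip\noindent\textit{Fact 3.} Uncorrelated jointly Gaussian vectors are
independent.

\section{Problem Formulation}\label{S:prob}

The model is that of \cite{mt}. The plant is
\begin{equation}\label{E:dyn}
X_{t+1}=AX_t+BU_t+W_t,\qquad Y_t=CX_t+\nu_t,
\end{equation}
with $X_t\in\R^n$, $U_t\in\R^m$ and $Y_t\in\R^p$. The vectors
$X_0\sim\N(\mu_0,\Sigma_x)$, $W_t\sim\N(0,\W)$ and $\nu_t\sim\N(0,\V)$,
$t\ge0$, are mutually independent. The sensor forms the innovation
\begin{equation}\label{E:inno}
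\xi_t=Y_t-\E[Y_t\mid Y_0,\dots,Y_{t-1},U_0,\dots,U_{t-1}].
\end{equation}

There are $M$ quantizers. The $i$-th is a function $g_i$ on $\R^p$ with
finite range, and has a price $\lambda_i\ge0$ and an integer delay
$d_i\ge0$. Exactly one quantizer is used at each time. We set
$\theta_t^i=1$ if the $i$-th is used at time $t$, and $\theta_t^i=0$
otherwise. If $\theta_t^i=1$, the packet $(g_i(\xi_t),i)$ reaches the
controller at time $t+d_i$. The arrivals at time $t$ are thus
\begin{equation}\label{E:arrivals}
\hat O_t=\bigl\{(g_i(\xi_{t-d_i}),i):\ d_i\le t,\
\theta^i_{t-d_i}=1\bigr\}.
\end{equation}
We call $\rec_t=(\hat O_0,\dots,\hat O_t)$ the \emph{record}, with
$\rec_{-1}$ empty. Admissible selection and control strategies are sequences
of functions $\gamma_t^\theta$ and $\gamma_t^u$ acting by
\begin{align}
\theta_t&=\gamma_t^\theta(\rec_{t-1},\theta_0,\dots,\theta_{t-1}),
\label{E:selector}\\
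U_t&=\gamma_t^u(\rec_t,U_0,\dots,U_{t-1}).\label{E:controller}
\end{align}
Repeated substitution in \eqref{E:arrivals}--\eqref{E:controller} gives two
properties.
\begin{enumerate}
\item[(S1)] $\theta_t$ is a function of $\xi_0,\dots,\xi_{t-1}$, and
$\rec_t$ is a function of $\xi_0,\dots,\xi_t$. These functions do not depend
on the control strategy.
\item[(S2)] $U_0,\dots,U_t$ are functions of $\rec_t$. Hence conditioning on
the controller's information is the same as conditioning on $\rec_t$.
\end{enumerate}
The record takes finitely many values, so the inputs are bounded and all
second moments below are finite.

Let $Q_1,Q_2\succeq0$, $R\succ0$ and $\Lambda=[\lambda_1,\dots,\lambda_M]\T$.
For $0\le\tau<T$, the cost from time $\tau$ onward is
\[
J_\tau=\E\Bigl[\sum_{t=\tau}^{T-1}
\bigl(\|X_t\|_{Q_1}^2+\|U_t\|_R^2+\Lambda\T\theta_t\bigr)
+\|X_T\|_{Q_2}^2\Bigr].
\]
The problem is to minimize $J=J_0$ over both strategies. We treat every
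$\tau$ because \cite{mt} states the control result for each stage of the
value function $\min J_\tau$.

\section{Optimal Control and Quantizer Selection}\label{S:sol}

\subsection{The Innovation Process}

Starting from $\Sigma_{0|-1}=\Sigma_x$, define the Kalman filter matrices
\begin{align*}
M_t&=C\Sigma_{t|t-1}C\T+\V, & K_t&=\Sigma_{t|t-1}C\T M_t^{\dagger},\\
\Sigma_t&=\Sigma_{t|t-1}-K_tM_tK_t\T, & \Sigma_{t+1|t}&=A\Sigma_tA\T+\W.
\end{align*}
Here $M_t^\dagger$ is the pseudoinverse, equal to $M_t^{-1}$ when the latter
exists. Put $\Psi(t,k)=A^{t-k}K_k$ and
$\mu_t=A^t\mu_0+\sum_{k<t}A^{t-1-k}BU_k$.

\begin{pr}\label{P:kalman}
The innovations are the same random vectors under all admissible strategies,
and
\begin{equation}\label{E:expansion}
X_t=\mu_t+\sum_{k=0}^t\Psi(t,k)\xi_k+\Delta_t,
\end{equation}
where $\xi_0,\dots,\xi_t,\Delta_t$ are independent zero-mean Gaussian
vectors with covariances $M_0,\dots,M_t,\Sigma_t$.
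\end{pr}

\begin{proof}
This is the classical Kalman representation; Appendix~\ref{A:kalman}
verifies it.
\end{proof}

\subsection{Implications of Delay and Adaptive Selection}

For each fixed quantizer $i$, let
\[
\bar\xi_k^i=\E[\xi_k\mid g_i(\xi_k)],\qquad
F_k^i=\E[\bar\xi_k^i(\bar\xi_k^i)\T].
\]
Thus $\bar\xi_k^i$ is the centroid, under $\N(0,M_k)$, of the cell of $g_i$
containing $\xi_k$; null cells are assigned the centroid $0$. The matrix
$F_k^i$ depends only on $g_i$ and $M_k$. For $k\le t$, split $\xi_k$ into the
part delivered by time $t$ and a residual:
\[
\eta_{k,t}=\sum_{i:\,k+d_i\le t}\theta_k^i\bar\xi_k^i,\qquad
r_{k,t}=\xi_k-\eta_{k,t}.
\]
Since $\theta_k^i\bar\xi_k^i$ can be read from $\hat O_{k+d_i}$, the vector
$\eta_{k,t}$ is a function of $\rec_t$.

\begin{lm}\label{L:freeze}
Under any admissible strategies, $r_{k,t}$ is orthogonal to every
square-integrable function of $\rec_t$ and $(\xi_j)_{j\le t,\,j\ne k}$, and
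\begin{equation}\label{E:residual}
\E[r_{k,t}r_{k,t}\T]=M_k-\sum_{i:\,k+d_i\le t}\E[\theta_k^i]\,F_k^i.
\end{equation}
\end{lm}

\begin{proof}
Freeze the values of $\xi_j$ for all $j\le t$, $j\ne k$. By independence,
$\xi_k$ still has law $\N(0,M_k)$. By (S1), the quantizer used at time $k$ is
now fixed; call it $i$. The recursion \eqref{E:arrivals}--\eqref{E:selector}
that generates the record then uses $\xi_k$ in only one place, namely the
symbol $g_i(\xi_k)$ in $\hat O_{k+d_i}$.

If $k+d_i>t$, the record $\rec_t$ is therefore constant, while
$r_{k,t}=\xi_k$ has mean zero and second moment $M_k$.

If $k+d_i\le t$, the record $\rec_t$ is a function of $g_i(\xi_k)$. By
Fact~1, $r_{k,t}=\xi_k-\bar\xi_k^i$ is orthogonal to all such functions and
has second moment $M_k-F_k^i$.

Averaging over the frozen values, by Fact~2, proves both claims.
\end{proof}

\subsection{Optimal Control Policy}

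Define
\begin{equation}\label{E:xbar}
\bar X_t=\mu_t+\sum_{k=0}^t\Psi(t,k)\eta_{k,t},\qquad e_t=X_t-\bar X_t.
\end{equation}
This is the estimator of \cite{mt}, where $\eta_{k,t}$ is written
$\vartheta_{k,t}\bar\xi_k$.

\begin{lm}\label{L:estimate}
Under any admissible strategies, $\bar X_t=\E[X_t\mid\rec_t]$ and
\begin{equation}\label{E:cov}
\E[e_te_t\T]=\Sigma_t+\sum_{k=0}^t\Psi(t,k)
\Bigl(M_k-\sum_{i:\,k+d_i\le t}\E[\theta_k^i]F_k^i\Bigr)\Psi(t,k)\T.
\end{equation}
\end{lm}

\begin{proof}
By \eqref{E:expansion}, $e_t=\Delta_t+\sum_{k\le t}\Psi(t,k)r_{k,t}$. These
terms are orthogonal to one another and to all functions of $\rec_t$. For
the residuals this follows from Lemma~\ref{L:freeze}, since $r_{j,t}$ is a
function of $\xi_j$ and $\rec_t$. For $\Delta_t$ it holds because $\Delta_t$
has mean zero and is independent of $\xi_0,\dots,\xi_t$. As $\bar X_t$ is a
function of $\rec_t$, Fact~1 gives the first claim. Adding second moments
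gives the second.
\end{proof}

Starting from $P_T=Q_2$, define the Riccati matrices
\begin{align*}
S_t&=R+B\T P_{t+1}B, & L_t&=S_t^{-1}B\T P_{t+1}A,\\
N_t&=L_t\T S_tL_t, & P_t&=Q_1+A\T P_{t+1}A-N_t.
\end{align*}
Expanding both sides shows that, for all $x$ and $u$,
\begin{equation}\label{E:square}
\|x\|_{Q_1}^2+\|u\|_R^2+\|Ax+Bu\|_{P_{t+1}}^2
=\|x\|_{P_t}^2+\|u+L_tx\|_{S_t}^2.
\end{equation}
Taking $u=-L_tx$ shows that $P_{t+1}\succeq0$ implies $P_t\succeq0$. Hence
the recursion is well defined and every $S_t$ is positive definite.

\begin{thm}[Optimal Control Policy \cite{mt}]\label{T:control}
In the model of Section~\ref{S:prob}, fix a time $\tau$, any admissible
selection strategy, and the control strategy before $\tau$. The law
\begin{equation}\label{E:law}
U_t=-L_t\bar X_t,\qquad \tau\le t<T,
\end{equation}
is admissible. An admissible continuation of the control strategy minimizes
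$J_\tau$ if and only if \eqref{E:law} holds almost surely.
\end{thm}

\begin{proof}
Since $W_t$ has mean zero and is independent of $(X_t,U_t)$,
\[
\E\|X_{t+1}\|_{P_{t+1}}^2=\E\|AX_t+BU_t\|_{P_{t+1}}^2+\tr(P_{t+1}\W).
\]
By Lemma~\ref{L:estimate} and (S2), $U_t+L_tX_t$ is the sum of the orthogonal
vectors $U_t+L_t\bar X_t$ and $L_te_t$. Take expectations in \eqref{E:square}
at $(X_t,U_t)$ and sum over $t$. The terms $\E\|X_t\|_{P_t}^2$ telescope,
leaving
\begin{equation}\label{E:telescope}
\begin{split}
J_\tau={}&\sum_{t=\tau}^{T-1}\E\|U_t+L_t\bar X_t\|_{S_t}^2\\
&+\E\|X_\tau\|_{P_\tau}^2+\sum_{t=\tau}^{T-1}
\Bigl(\tr(P_{t+1}\W)+\tr(N_t\E[e_te_t\T])+\Lambda\T\E[\theta_t]\Bigr).
\end{split}
\end{equation}
By (S1) and Proposition~\ref{P:kalman}, no $\theta_k$ depends on the control
strategy. In view of \eqref{E:cov}, the second line is therefore the same for
all continuations. The first line is nonnegative and vanishes exactly when
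\eqref{E:law} holds. That law is admissible because \eqref{E:xbar} uses only
$\rec_t$ and $U_0,\dots,U_{t-1}$.
\end{proof}

\subsection{Optimal Quantizer Selection Policy}

Substitute \eqref{E:cov} into \eqref{E:telescope}, and write
$\tilde N_{k,t}=\Psi(t,k)\T N_t\Psi(t,k)$. For $k\ge\tau$, the coefficient of
$\E[\theta_k^i]$ is
\begin{equation}\label{E:index}
c_k^i=\lambda_i-\sum_{t=k+d_i}^{T-1}\tr(\tilde N_{k,t}F_k^i),
\end{equation}
where an empty sum is zero. With $c_t=[c_t^1,\dots,c_t^M]\T$, we obtain
\begin{equation}\label{E:identity}
J_\tau=\kappa_\tau+\sum_{t=\tau}^{T-1}\E\|U_t+L_t\bar X_t\|_{S_t}^2
+\sum_{t=\tau}^{T-1}\E[c_t\T\theta_t].
\end{equation}
Here $\kappa_\tau$ collects constants, $\E\|X_\tau\|^2_{P_\tau}$, and the
terms in $\E[\theta_k^i]$ with $k<\tau$. It thus depends only on the
strategies used before $\tau$. In particular,
\[
\kappa_0=\|\mu_0\|_{P_0}^2+\tr(P_0\Sigma_x)+\sum_{t=0}^{T-1}
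\Bigl(\tr(P_{t+1}\W)+\tr(N_t\Sigma_t)
+\sum_{k=0}^t\tr(\tilde N_{k,t}M_k)\Bigr)
\]
is a constant, which establishes \eqref{E:intro}.

\begin{thm}[Optimal Quantizer Selection \cite{mt}]\label{T:quant}
In the model of Section~\ref{S:prob}, fix a time $\tau$ and both strategies
before $\tau$. An admissible continuation of the two strategies minimizes
$J_\tau$ if and only if, almost surely, \eqref{E:law} holds and the quantizer
$j$ used at each time $\tau\le t<T$ satisfies
\[
c_t^j=\min\{c_t^1,\dots,c_t^M\}.
\]
In particular, $\min J=\kappa_0+\sum_{t=0}^{T-1}\min_ic_t^i$, and this value
is attained with a deterministic schedule computed offline.
\end{thm}

\begin{proof}
In \eqref{E:identity} the squares are nonnegative, and
$c_t\T\theta_t\ge\min_ic_t^i$ for every outcome. Equality holds in
expectation in all these bounds exactly under the stated conditions. The
conditions can be met together: the $c_t$ are deterministic, so minimizing
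indices can be chosen in advance and used with \eqref{E:law}.
\end{proof}

\subsection{Discussion and Remarks}

The numbers \eqref{E:index} are the adjusted costs of \cite{mt}; the lower
limit of summation replaces the indicator matrix $\Phi$ used there. The
linear program of \cite{mt} is the minimization of the last sum in
\eqref{E:intro} over deterministic schedules.

\begin{rem}
The derivation of the estimator in \cite{mt} takes $\xi_k$ to be independent
of the symbol sent at any other time. This is true for deterministic
schedules, but it can fail for adaptive ones. For instance, take two
zero-delay quantizers with disjoint ranges, and let the symbol sent at time
$0$ decide which is used at time $1$. The later symbol then carries
information about $\xi_0$. Lemma~\ref{L:freeze} needs only that all such
information passes through the packet of $\xi_0$. It thereby confirms the
formulas of \cite{mt} for every admissible selector.
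\end{rem}

\begin{rem}
The proof requires neither an ordering of the delays nor invertibility of
the $M_t$. It also applies to time-varying $A_t,B_t,C_t$: add the time
subscripts and replace powers of $A$ by the corresponding transition
matrices.
\end{rem}

\section{Special Cases}\label{S:special}

Let $\Upsilon_s=0$ for $s\ge T$, and $\Upsilon_s=N_s+A\T\Upsilon_{s+1}A$ for
$s<T$. Then $\Upsilon_s=\sum_{\ell=s}^{T-1}(A^{\ell-s})\T N_\ell A^{\ell-s}$,
so \eqref{E:index} becomes
\begin{equation}\label{E:upsilon}
c_t^i=\lambda_i-\tr\bigl((A^{d_i}K_t)\T\,\Upsilon_{t+d_i}\,
A^{d_i}K_t\,F_t^i\bigr).
\end{equation}

\subsection{Constant Delay}
If all delays equal $d$, the matrix multiplying $F_t^i$ in \eqref{E:upsilon}
is common to all quantizers. It vanishes for $t\ge T-d$, so from then on a
cheapest quantizer is optimal.

\subsection{Full Observation}
Let $C=I$, $\V=0$ and $\Sigma_x,\W\succ0$. Then $K_t=I$, $\Sigma_t=0$,
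$M_0=\Sigma_x$, and $M_t=\W$ for $t\ge1$. Hence $F_t^i$ is constant for
$t\ge1$, and the index then varies in time only through $\Upsilon_{t+d_i}$.

\section{Numerical Examples}\label{S:example}

Consider a scalar plant with $T=2$, $A=B=C=\W=\Sigma_x=Q_2=R=1$ and
$\V=Q_1=\mu_0=0$. Then $M_t=K_t=1$, $N_0=1/6$, $N_1=1/2$ and $\kappa_0=3$.

Suppose the options are a free one-level quantizer, whose index is $0$, and
the sign quantizer at price $2/5$, for which $F_t^i=2/\pi$. With zero delay,
the sign quantizer has index $2/5-4/(3\pi)<0$ at time $0$ and $2/5-1/\pi>0$
at time $1$, so it is used at time $0$ only. With unit delay, its indices are
$2/5-1/\pi$ and $2/5$, so it is never used.

The same plant shows that the restriction \eqref{E:selector} on the selector
cannot be dropped. Take two free one-level quantizers with zero delay. By
Theorem~\ref{T:quant}, the optimal cost is $3$. A selector allowed to see
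$Y_0$ could signal the sign of $X_0$ through its choice of quantizer at time
$1$. The inputs $U_0=0$ and $U_1=-\sgn(X_0)/\sqrt{2\pi}$ would then achieve
\[
3+2\E[X_0U_1]+2\E[U_1^2]=3-1/\pi.
\]
Here each $\theta_t$ is still independent of $\xi_t$, but $\xi_0$ enters the
record outside its own packet, and the conclusion of Lemma~\ref{L:freeze}
fails.

\section{Conclusions}\label{S:conc}

We have reproved the result of Maity and Tsiotras for finite-horizon LQG
control with given innovation quantizers, fixed delays, and a selector that
sees only delivered packets and its own past choices. Freezing all
innovations but one splits the estimation error into orthogonal parts. The
cost then becomes a sum of squares plus an affine function of the selection
probabilities, and termwise minimization identifies all optimal strategies.

\appendix

\section{Proof of Proposition \ref{P:kalman}}\label{A:kalman}

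Define zero-mean jointly Gaussian vectors, without reference to any
strategy, by
\[
\varepsilon_0=X_0-\mu_0,\qquad \zeta_t=C\varepsilon_t+\nu_t,\qquad
\Delta_t=\varepsilon_t-K_t\zeta_t,\qquad \varepsilon_{t+1}=A\Delta_t+W_t.
\]
Suppose that $\zeta_0,\dots,\zeta_{t-1},\varepsilon_t$ are independent and
that $\varepsilon_t$ has covariance $\Sigma_{t|t-1}$, as is true for $t=0$.
The pair $(\nu_t,W_t)$ is independent of these vectors. Thus $\zeta_t$ has
covariance $M_t$, and
\[
\E[\Delta_t\zeta_t\T]=\Sigma_{t|t-1}C\T(I-M_t^\dagger M_t)=0,
\]
because $M_tv=0$ forces $\|C\T v\|^2_{\Sigma_{t|t-1}}=0$ and hence
$\Sigma_{t|t-1}C\T v=0$. It follows that $\Delta_t$ has covariance
$\Sigma_t$. Since $(\zeta_t,\Delta_t)$ is a function of
$(\varepsilon_t,\nu_t)$, Fact~3 shows that
$\zeta_0,\dots,\zeta_t,\Delta_t,W_t$ are independent. The supposition
therefore holds at $t+1$.

Let $z_t=\sum_{k<t}\Psi(t,k)\zeta_k$, so that $z_0=0$ and
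$z_{t+1}=A(z_t+K_t\zeta_t)$. Induction using \eqref{E:dyn} gives
\[
X_t=\mu_t+z_t+\varepsilon_t=\mu_t+z_t+K_t\zeta_t+\Delta_t,\qquad
Y_t=C(\mu_t+z_t)+\zeta_t.
\]
The first formula is \eqref{E:expansion} with $\zeta_k$ in place of $\xi_k$.

It remains to show that $\xi_t=\zeta_t$. Assume this at all earlier times.
By (S1) and (S2), the inputs $U_0,\dots,U_{t-1}$ are functions of
$\zeta_0,\dots,\zeta_{t-1}$. Hence so are $\mu_t+z_t$ and
$Y_0,\dots,Y_{t-1}$. Conversely, by \eqref{E:inno}, these measurements and
inputs determine $\zeta_k=\xi_k$ for $k<t$. The conditioning in
\eqref{E:inno} is therefore conditioning on $\zeta_0,\dots,\zeta_{t-1}$.
Since $\zeta_t$ has mean zero and is independent of them, the conditional
mean of $Y_t$ is $C(\mu_t+z_t)$, and $\xi_t=\zeta_t$. \qed

\end{document}
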